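# Competing with block codes over modulo-additive channels: redundancy and tilings

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must a communication system learn about an unknown noise sequence in order to do as well as every block code? This question is studied for the modulo-additive channel with an individual noise sequence and a fixed alphabet size $q$. The measure used is the minimax redundancy of Lomnitz and Feder, which compares the effective rate of a system with feedback and common randomness, over $n$ channel uses, with that of the best code of length $k$. It is shown that if $k\to\infty$, $n/(kq^k)\to\infty$ and $\log n=o(q^{k/4})$, then the total loss is $(c(q)+o(1))q^k$ bits, where $c(q)$ is the maximum of $(\log_2p)/p$ over the prime factors $p$ of $q$. In this range, the loss has none of the logarithmic growth in $n$ familiar from universal compression, and it is asymptotic to the logarithm of the number of tiles of $\mathbb Z_q^k$. Furthermore, a single system loses at most $(1+O(1/k))(q^k/M)\log_2M$ bits, plus a term polynomial in $k$ and $\log n$, against every code with $M\le q^k$ words. Finally, for fixed $0<\delta<1$, the transmission length needed for a rate loss of $\delta\log_2q$ is determined up to a constant factor, as $\Theta(kq^{(1-\delta)k})$.

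## I. Introduction

Consider the channel $\mathbf y=\mathbf x+\mathbf z$ over $\mathbb Z_q$, where $\mathbf z$ is a fixed sequence about which nothing is known. A designer who is shown $\mathbf z$ chooses an encoder and a decoder of block length $k$, and applies them repeatedly for $n$ channel uses. A universal system is not shown $\mathbf z$, but may use feedback and common randomness, and may adapt its rate. The smallest gap between the two rates that can be guaranteed for all $\mathbf z$ is the minimax redundancy $\Delta^*(n,k)$.

Rate adaptation to an individual noise sequence originates with Shayevitz and Feder [2], and Eswaran et al. [3] showed that zero-rate feedback suffices for it. The competition with iterated finite block (IFB) codes was introduced by Lomnitz and Feder [1]. Writing $N=q^k$, their Theorem 5 gives, for $n\ge kN$,

$$\frac{\log q}{2q}N\ \le\ n\Delta^*(n,k)\ \le\ \frac N2\log\frac nN+O\big(N+\sqrt{n\log n}\big). \tag{1}$$

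They deduced that, for large $k$, the length needed for a redundancy of $\delta\log q$ lies between $kq^{(1-2\delta)k-1}$ and $kq^k$. Related work has treated finite-state reference systems [4], channels with memory [5], general rate functions [6], and individual-sequence versions of Fano's inequality [7]. For $\Delta^*(n,k)$, the bounds of [1] appear to be the best available.

The leading term of the upper bound in (1) is the cost of learning the distribution of the noise blocks. The question raised here is whether this distribution has to be learned at all, and if not, what has to be learned instead. The answer is that a *tile* has to be learned, that is, a subset of $\mathbb Z_q^k$ some of whose translates partition the group. The contributions, all for fixed $q$, are the following.

1. When $k\to\infty$, $n/(kN)\to\infty$ and $\log n=o(N^{1/4})$, the total redundancy $n\Delta^*$ is asymptotic to $c(q)N$, where $c(q)=\max_{p\mid q}(\log p)/p$ and $p$ ranges over primes. Neither side of (1) is tight. For the binary channel the answer is $2^{k-1}$ bits.
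2. Competing with all codes of $M\le N$ words, linear or not, costs at most about $(N/M)\log M$ bits, plus a term polynomial in $k$ and $\log n$. One system achieves this for all $M$. The main term is necessary when $M$ divides $N$ and $n\gg kN/M$.
3. For fixed $0<\delta<1$, the length needed for a redundancy of $\delta\log q$ is $\Theta(kq^{(1-\delta)k})$.

The closest combinatorial work is that of Benjamini, Kozma and Tzalik [10], sharpened in [11]. They showed that a cube of $v$ points in $\mathbb Z^d$ contains $3^{v/3+o(v)}$ tiles. Their counting argument is the model for one step of the present proof.

Section II motivates the question and Section III outlines the argument. Section IV gives the definitions. The results are stated and proven in Section V, with the more technical lemmas deferred to the appendix. Section VI discusses consequences and limitations.

## II. Motivation

The upper bound in (1) passes through the *collapsed channel* of [1], whose noise is drawn from the empirical distribution of the $l=n/k$ noise blocks. No block code exceeds the capacity of this channel, so it is enough to approach that capacity. Doing so is as costly as universal compression of $l$ letters from an alphabet of size $N$ (see Lemma 1). For $l\gg N$, this cost is asymptotic to $\frac{N-1}2\log(l/N)$ bits [9].

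A block code, however, makes little use of the exact probabilities. Suppose the code is a subgroup with $M$ elements. Its decoder identifies the coset of the received block and subtracts the most frequent noise block in that coset. All it knows about $\mathbf z$ is a syndrome table of $(N/M)\log M$ bits, whose size does not grow with $n$.

This suggests that the syndrome table is the true cost of universality. There are two reasons for doubt. The decoder of a nonlinear code is a table of $N\log M$ bits, which is $M$ times larger. In addition, the reference code may make errors, so its performance does depend on the exact probabilities. It will be shown that neither effect increases the leading term.

## III. Overview of the main results

The proof has a communication part and a counting part.

Let $T(\mathbf z)$ be the effective number of bits delivered by the best code, and let $S$ be the average of $2^{T(\mathbf z)}$ over all noise sequences. This is an analogue of Shtarkov's sum [8]. A Kraft-type inequality shows that every system loses at least $\log S$ bits.

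The rateless scheme of [1], [6] approaches this bound only within $O(\sqrt{n\log n})$ bits, which hides the answer for large $n$. The scheme is therefore modified so that the number of bits per round grows geometrically, and is reset whenever the remaining time is halved. A large round may still be left unfinished. In that case the channel has deteriorated, and a code that is fixed for the whole transmission loses even more.

To evaluate $S$, the codes are sorted by size. A large code is successful on few noise blocks, and is controlled by counting small sets. For a small code, a generalized Hölder inequality bounds the contribution of all decoders together by about $M^{N/M}$, the number of syndrome tables. This is largest at $M=3$. However, if $M$ is fixed and has a prime factor that does not divide $q$, then no code of size $M$ comes close to a tiling. Such codes waste a fixed amount in every block and eventually stop contributing. The remaining sizes yield $c(q)$.

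## IV. Channel model and definitions

### A. Notation

Logarithms are to base 2, $h_b$ is the binary entropy, $d(\cdot\|\cdot)$ is the binary divergence, and $0^0=1$. The alphabet size $q\ge2$ is fixed, and the constants in $O(\cdot)$ depend on $q$ only. The transmission length $n\ge2$ is a multiple of $k$ (other lengths are discussed in Section VI), and

$$G=\mathbb Z_q^k,\qquad N=q^k,\qquad l=n/k,\qquad L=\log(nN).$$

The noise is written as a sequence of blocks $\mathbf z=(z_1,\dots,z_l)\in G^l$, with empirical distribution $\hat P$. The random sequence $\mathbf Z$ is uniform on $G^l$.

### B. The reference class

A code of size $M$ consists of codewords $x_1,\dots,x_M\in G$ and a decoder $D:G\to\{1,\dots,M\}$. With a uniform message, its probability of success on the noise block $z$ is

$$f(z)=\frac1M\big|\{m:D(x_m+z)=m\}\big|,\qquad\text{so that}\qquad\sum_{z\in G}f(z)=\frac NM. \tag{2}$$

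Its average success probability is $s=\frac1l\sum_if(z_i)$, which belongs to the set

$$\mathcal T=\Big\{0,\frac1{lM},\frac2{lM},\dots,1\Big\}.$$

In [1], a code of rate $R$ and error probability $\epsilon$ has the *effective rate* $(1-\epsilon)R-h_b(\epsilon)/k$. Over the whole transmission this amounts to $l\varphi_M(s)$ bits, where

$$\varphi_M(s)=s\log M-h_b(s)=s\log(Ms)+(1-s)\log(1-s). \tag{3}$$

Let $T_M(\mathbf z)$ be the maximum of $l\varphi_M(s)$ over the codes of size $M$, and let $T=\sup_MT_M$. Note that $T\ge T_1=0$. Two reductions will be used.

First, $T=\max_{M\le N}T_M$. If $M>N$, delete $M-N$ messages that are never decoded. This preserves $Ms$ and does not decrease $s$. Since $(1-s)\log(1-s)/s$ is increasing in $s$, it does not decrease a positive value of (3).

Second, for $M\le N$ the codewords may be taken distinct. If $x_m=x_{m'}$, assign to $m$ all outputs decoded as $m'$, and move $x_{m'}$ to an unused point. This leaves $f$ unchanged.

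### C. A definition of redundancy

A rate-adaptive system $U$ is given an infinite sequence of fair message bits, and may use common randomness and causal feedback. After $n$ symbols, its decoder announces an integer $B\ge0$ and an estimate of the first $B$ bits.

The system guarantees $R_U(\mathbf z)$ with error probability $\epsilon_U<1$ if, for every $\mathbf z$, with probability at least $1-\epsilon_U$ the estimate is correct and $B\ge nR_U(\mathbf z)$. Its effective rate is

$$R_U^*(\mathbf z)=(1-\epsilon_U)R_U(\mathbf z)-h_b(\epsilon_U)/n.$$

**Definition 1** (minimax redundancy [1]).

$$n\Delta^*(n,k)=\inf_U\max_{\mathbf z}\big[T(\mathbf z)-nR_U^*(\mathbf z)\big].$$

The system may depend on $n$ and $k$. The least multiple $n$ of $k$ for which $\Delta^*(n,k)\le\delta\log q$ is denoted $n^*(k,\delta)$.

## V. The minimax redundancy for the modulo-additive channel

### A. Statement of the results

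Let $p$ be the prime factor of $q$ that maximizes $(\log p)/p$, and let $c(q)$ be the maximum. Thus $c(q)=\frac13\log3\approx0.528$ if $3\mid q$. Otherwise $p$ is the least prime factor of $q$.

**Theorem 1.** *For all $n$ and $k$,*

$$n\Delta^*(n,k)\ge\big(1-e^{-pl/N}\big)\,c(q)N. \tag{4}$$

*There is a constant $\lambda_0=\lambda_0(q)$ such that, whenever $l\ge\lambda_0N$,*

$$n\Delta^*(n,k)\le c(q)N+O\big(\sqrt N\,L^2+L^4\big). \tag{5}$$

*If $q=2$ or $3\mid q$, one may take $\lambda_0=0$. For every $q$, (5) holds for all $n$ and $k$ if $c(q)$ is replaced by $\frac13\log3$.*

Let $\operatorname{til}(G)$ be the number of tiles of $G$.

**Corollary 1.1.** *If $k\to\infty$, $n/(kq^k)\to\infty$ and $\log n=o(q^{k/4})$, then*

$$n\Delta^*(n,k)\ \sim\ c(q)\,q^k\ \sim\ \log\operatorname{til}(G).$$

The next theorem separates the competitors according to their size.

**Theorem 2.** *For all $n$ and $k$ there is a system such that, for every $\mathbf z$ and every $2\le M\le N$,*

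$$T_M(\mathbf z)-nR_U^*(\mathbf z)\le\big(1+O(1/k)\big)\frac NM\log M+O(kL^4). \tag{6}$$

*Conversely, if $M\mid N$, then every system satisfies*

$$\max_{\mathbf z}\big[T_M(\mathbf z)-nR_U^*(\mathbf z)\big]\ge\big(1-e^{-lM/N}\big)\frac NM\log M. \tag{7}$$

For $M=q^{k-r}$, the main term is $q^r(k-r)\log q$. The cost of universality is therefore exponential in the number $r$ of check symbols, and polynomial in the block length. In particular, all codes with $O(\log k)$ check symbols can be matched, with vanishing rate loss, at a transmission length polynomial in $k$.

The last theorem concerns short transmissions.

**Theorem 3.** *For $l\le N$,*

$$\log\frac N{eql}\ \le\ k\Delta^*(n,k)\ \le\ \log\frac{eN}l+O\Big(\frac{k^{5/2}}{\sqrt l}+\frac{k^4}l\Big). \tag{8}$$

**Corollary 3.1.** *For fixed $0<\delta<1$ and $k\to\infty$,*

$$\frac1{eq}\,kq^{(1-\delta)k}\ \le\ n^*(k,\delta)\ \le\ (e+o(1))\,kq^{(1-\delta)k}.$$

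The theorems are proven below and the corollaries in Appendix E. The proofs use the quantities

$$S_M=\mathbb E\,2^{T_M(\mathbf Z)},\qquad S=\mathbb E\,2^{T(\mathbf Z)}.$$

They satisfy $S_1=1$ and $\max_MS_M\le S\le\sum_{M\le N}S_M$.

### B. Lower bounds (reverse part)

The first lemma is a form of the Kraft-type constraint on rate functions developed in [6], adapted to effective rates and arbitrary feedback encoders.

**Lemma 1.** *For every system and every $F:G^l\to\mathbb R$,*

$$\max_{\mathbf z}\big[F(\mathbf z)-nR_U^*(\mathbf z)\big]\ge\log\mathbb E\,2^{F(\mathbf Z)}.$$

*Proof.* Fix all randomness other than the message. For each message, the map $\mathbf z\mapsto\mathbf y$ is a bijection, because $\mathbf y$ determines the feedback, hence $\mathbf x$, and hence $\mathbf z$. For each $\mathbf y$, the output of the decoder is fixed, and it is correct on a set of messages of probability $2^{-B}$. Summing over $\mathbf y$ in place of $\mathbf z$, and then averaging over the fixed randomness, gives

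$$\sum_{\mathbf z}\mathbb E\big[2^B\,\mathbf 1\{\text{correct}\}\mid\mathbf z\big]=q^n.$$

Hence $u(\mathbf z)=(1-\epsilon_U)2^{nR_U(\mathbf z)}$ satisfies $\mathbb Eu(\mathbf Z)\le1$. Since $2^{nR_U^*}=u^{1-\epsilon_U}\epsilon_U^{\epsilon_U}\le u^{1-\epsilon_U}$, Jensen's inequality gives $\mathbb E\,2^{nR_U^*(\mathbf Z)}\le1$. The claim follows. ∎

Let $M\mid N$, and take as the code a subgroup of $G$ of order $M$. As in the test channel of [1], consider the event that any two noise blocks in the same coset are equal. On this event a suitable decoder makes no errors, so $T_M=l\log M$.

Let $Q$ be the number of cosets visited by $\mathbf Z$. Given the sequence of cosets, the event has probability $M^{Q-l}$. Therefore

$$S_M\ge\mathbb E\,M^Q. \tag{9}$$

The mean of $Q$ is

$$\mathbb EQ=\frac NM\Big(1-\big(1-\tfrac MN\big)^l\Big)\ge\frac NM\big(1-e^{-lM/N}\big).$$

Jensen's inequality and Lemma 1 yield (7). The case $M=p$ yields (4).

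For $l\le N$, let $M$ be the largest power of $q$ not exceeding $N/l$. Then

$$\Pr(Q=l)=\prod_{i=0}^{l-1}\Big(1-\frac{iM}N\Big)\ge\frac{l!}{l^l}\ge e^{-l}.$$

By (9), $\log S\ge l\log(M/e)\ge l\log\frac N{eql}$. This gives the lower bound in (8). ∎

### C. Upper bounds (direct part)

#### 1) The universal system

For $A\subseteq G$, define

$$J_A(\mathbf z)=l\,d\big(\hat P(A)\,\big\|\,|A|/N\big),\qquad\Gamma_A=\log\binom N{|A|}.$$

The following lemma is proven in Appendix A.

**Lemma 2.** *Let $W:G^l\to(0,\infty)$ satisfy $\mathbb EW(\mathbf Z)=1$, and let $0<\eta\le1$. There is a system, using one feedback bit per block, such that for all $\mathbf z$ and all $A\subseteq G$,*

$$nR_U^*(\mathbf z)\ge\min\{\log W(\mathbf z),J_A(\mathbf z)\}-2\eta\Gamma_A-O(L^4/\eta).$$

To apply it, a set $A$ that accounts for the success of the best code is needed.

**Lemma 3.** *Let $M\le N$ and $r=\min\{l,\lceil N/M\rceil\}$. For every $\mathbf z$ there is a set $A$ with $|A|\le r$ and $T_M(\mathbf z)\le J_A(\mathbf z)$. Moreover,*

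$$\Gamma_A\le r\log\frac{eN}r,\qquad\log S_M\le r\log\frac{eN}r+\log(l+1). \tag{10}$$

*Proof.* Take an optimal code. Let $f'$ equal $f$ on the blocks that occur in $\mathbf z$, and zero elsewhere. Then $\sum_z\hat P(z)f'(z)=s$ and $\alpha:=\frac1N\sum_zf'(z)\le1/M$. By (3), $\varphi_M(s)\le d(s\|\alpha)$.

The $[0,1]$-valued functions on the support of $\hat P$ with sum at most $\lceil N/M\rceil$ form a polytope whose vertices are indicator functions. Hence $(s,\alpha)$ is a convex combination of pairs $(\hat P(A),|A|/N)$ with $|A|\le r$. By joint convexity of $d$, one of these sets is as required.

There are at most $(eN/r)^r$ sets of size at most $r$. Each of them satisfies

$$\mathbb E\,2^{J_A(\mathbf Z)}\le\sum_{u=0}^l\binom lu2^{-lh_b(u/l)}\le l+1.$$

These two facts give (10). ∎

Since $r\log(eN/r)$ is increasing on $[1,N]$, the set of Lemma 3 satisfies

$$\max\{\Gamma_A,\log S_M\}\le\frac NM\log(eM)+O(L). \tag{11}$$

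#### 2) Small codes

The factor $e$ in (11) matters when $M$ is small. The next three lemmas, proven in Appendices B–D, handle this case.

**Lemma 4.** *For $2\le M\le N$, let $\bar T_M(\mathbf z)$ be the maximum of $l\,d(s\|1/M)$ over the codes with $M$ distinct codewords. Then $T_M\le\bar T_M$, and*

$$\log\mathbb E\,2^{\bar T_M(\mathbf Z)}\le\frac NM\log M+M\log N+O(L).$$

**Lemma 5.** *If $M$ has a prime factor that does not divide $q$, then there is $\sigma(q,M)>0$ such that, for all $n$ and $k$,*

$$\log S_M\le N\log M+M\log N+\log(lM+1)-\sigma(q,M)\,l.$$

**Lemma 6.** *If $q=2$ and $k\ge2$, then $T_3\le\bar T_4$.*

#### 3) Proof of the upper bounds

*Theorem 1.* Choose $M_0=M_0(q)$ such that $\log(eM)/M\le c(q)$ for all $M>M_0$. The sizes $2\le M\le N$ fall into three groups.

- If $M>M_0$, then (11) gives $\log S_M\le c(q)N+O(L)$.
- If $M\le M_0$ and all prime factors of $M$ divide $q$, then $(\log M)/M\le c(q)$. For a power of two, this holds because $j/2^j\le1/2$. Otherwise, compare $M$ with one of its odd prime factors, using that $(\log x)/x$ decreases for $x\ge3$. Lemma 4 then gives the same bound on $\log S_M$.
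- For the remaining $M\le M_0$, Lemma 5 gives $\log S_M\le O(L)$ when $l\ge\lambda_0N$. Here $\lambda_0$ is the largest of the finitely many ratios $(\log M)/\sigma(q,M)$.

Summing over $M$ yields

$$\log S\le c(q)N+O(L)\qquad\text{for }l\ge\lambda_0N. \tag{12}$$

If Lemma 4 is used for all $M\le M_0$, then (12) holds for every $l$ with the constant $\max_M(\log M)/M=\frac13\log3$. This equals $c(q)$ when $3\mid q$. When $q=2$, the only integer with $(\log M)/M>1/2$ is $3$, and Lemmas 6 and 4 give $\log S_3\le N/2+O(L)$. So (12) holds for every $l$ in this case too.

Now apply Lemma 2 with $W=2^T/S$. For a given $\mathbf z$, take the set $A$ of Lemma 3 for the best $M$. Since $J_A\ge T$ and $S\ge1$,

$$T(\mathbf z)-nR_U^*(\mathbf z)\le\log S+2\eta\Gamma_A+O(L^4/\eta). \tag{13}$$

Using $\Gamma_A\le N$ and $\eta=\min\{1,L^2/\sqrt N\}$ completes the proof. ∎

*Theorem 2.* Apply Lemma 2 with $\eta=1/k$ and

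$$W=\frac1N\sum_{M=1}^N\frac{2^{T_M}}{S_M}.$$

For each $M$ and $\mathbf z$, the set of Lemma 3 gives

$$T_M-nR_U^*\le\max\{0,\log(NS_M)\}+\frac2k\Gamma_A+O(kL^4).$$

By (11) and Lemma 4,

$$\log S_M\le\frac NM\log M+\min\Big\{\frac NM\log e,\ M\log N\Big\}+O(L).$$

The minimum is $O(1/k)\cdot\frac NM\log M$, as seen from its first entry when $M\ge N^{1/3}$ and from its second entry otherwise. Bounding $\Gamma_A$ by (11) gives (6). ∎

*Theorem 3.* For $l\le N$, one has $L=O(k)$. By (10), $\log S\le l\log(eN/l)+O(k)$ and $\Gamma_A=O(kl)$. Substitute these in (13) with $\eta=\min\{1,k^{3/2}/\sqrt l\}$, and divide by $l$. ∎

## VI. Discussion and extensions

### A. The total redundancy can decrease with the transmission length

The condition $l\ge\lambda_0N$ in Theorem 1 cannot be removed in general.

**Example 1.** Let $l=\lceil N/4\rceil$, and consider a code $\{0,v\}$ with $v\ne0$. It can be decoded without error if no two noise blocks differ by $\pm v$. For $\mathbf Z$, this event has probability at least $\prod_{i<l}(1-2i/N)$. By Lemma 1,

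$$n\Delta^*\ge\sum_{i=0}^{l-1}\log\Big(2-\frac{4i}N\Big)\ge\frac N4\int_1^2\log u\,du=\frac{2-\log e}4N>0.139N.$$

If all prime factors of $q$ are at least $41$, then $c(q)<0.131$. For large $k$, Theorem 1 then shows that fewer bits are lost in total over $kN$ blocks than over $\lceil N/4\rceil$ blocks. The ratio between the two losses can be made arbitrarily large by taking $q$ to be a large prime.

### B. Other comments

The lower bounds of Section V use only group codes that make no errors. Hence Theorems 1 and 3 remain true if the reference class is restricted to group codes, to codes that are error-free on $\mathbf z$, or to both. They also remain true with unlimited feedback, which Lemma 1 allows.

The view of tilings as generalized perfect codes is classical [14]. In [10], tiles are counted by treating small tiles crudely, and by applying Shearer's inequality for each fixed set of translations. Lemmas 3 and 4 follow this division. The additional difficulty here is that codes with errors, which are not tilings, must be counted with their weights. Learning a decoder from noise samples was studied by Weinberger [16] in terms of generalization bounds, rather than the rate of an adaptive system.

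The restriction to multiples of $k$ is minor. For $k(l-1)<n<kl$ with $l\ge2$, the definition in [1] evaluates the reference code over $l$ blocks. Writing $\mathcal R(n)=n\Delta^*(n,k)$, one has

$$\mathcal R(kl)-k\log q\le\mathcal R(n)\le\mathcal R(k(l-1))+k\log q.$$

This holds because a system can remain idle over extra symbols, $0\le T\le l\log N$, and by convexity of $\varphi_M$ one more block adds at most $\log N$ to $T$.

Some questions are not settled here. The leading constant of $n\Delta^*$ is not determined when $l/N$ tends to a finite positive limit. The term $L^4$ is not claimed to be sharp, and it dominates (5) when $k$ is fixed and $n\to\infty$. Finally, the systems constructed here depend on $k$. Definition 1 permits this, but the system of [1] does not need it.

## VII. Conclusion

To compete with block codes, a universal system does not need to pay for learning the distribution of the noise blocks. Against codes of a given size, it pays at most about the size of a syndrome table, plus a term polynomial in $k$ and $\log n$. Against all codes, in the range of Corollary 1.1, it pays for identifying one tile of $\mathbb Z_q^k$. As a result, the redundancy in this range is governed by the prime factors of the alphabet size.

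## Appendix

### A. Proof of Lemma 2

#### 1) An auxiliary inequality

For an interval $I$ of block indices, let $J_A(I)$ be $J_A$ evaluated on $(z_i)_{i\in I}$, with $|I|$ in place of $l$. Set $J_A(\emptyset)=0$. By convexity, $J_A$ is subadditive over disjoint intervals. Let $\kappa=1/(6+3\ln N)$.

**Lemma 7.** *If $0<|A|<N$, and $I,I'$ are adjacent intervals with $|I|\le|I'|$, then*

$$J_A(I\cup I')\le(1-\kappa)J_A(I)+2J_A(I').$$

*Proof.* Assume $I\neq\emptyset$, and let $\alpha=|A|/N$. Let $\mathsf H(u,v)$ be the Euclidean distance between $(\sqrt u,\sqrt{1-u})$ and $(\sqrt v,\sqrt{1-v})$. The following comparisons are standard (see [13]):

$$d(u\|v)\ge\mathsf H^2(u,v)\log e,\qquad d(u\|\alpha)\le(2+\ln N)\,\mathsf H^2(u,\alpha)\log e. \tag{14}$$

The second holds because both likelihood ratios are at most $N$, and

$$x\ln x-x+1\le\big(2+\max\{0,\ln x\}\big)(\sqrt x-1)^2.$$

To check this last inequality, put $x=w^2$. For $w\le1$, the difference of the two sides is $3w^2-4w+1-2w^2\ln w$, which decreases to zero at $w=1$. For $w\ge1$, it is $3w^2-4w+1-(4w-2)\ln w$, which is convex and has a double zero at $w=1$.

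Let $u,u',\bar u$ be the frequencies of $A$ in $I,I',I\cup I'$ respectively. Then

$$J_A(I)+2J_A(I')-J_A(I\cup I')=|I|\,d(u\|\bar u)+|I'|\,d(u'\|\bar u)+|I'|\,d(u'\|\alpha).$$

By (14), the triangle inequality and the Cauchy–Schwarz inequality, the right side is at least $\frac13|I|\,\mathsf H^2(u,\alpha)\log e\ge\kappa J_A(I)$. ∎

#### 2) The adaptive communication scheme

A *metric* is a sequence of positive functions $W_i(z_1,\dots,z_i)$, $0\le i\le l$, such that $W_0=1$ and the average of $W_i$ over $z_i\in G$ equals $W_{i-1}$. In particular, $W_i\le NW_{i-1}$.

The receiver uses $l+1$ metrics. The first is $\mathbb E[W(\mathbf Z)\mid Z_1^i=z_1^i]$, whose final value is $W(\mathbf z)$. The others restart at each time $0\le j<l$, in the manner of coding for piecewise stationary sources [15]:

$$W_i^{(j)}=\sum_{0<|A|<N}\frac{2^{-\Gamma_A}}{N-1}\int_0^1\Big(\frac t\alpha\Big)^u\Big(\frac{1-t}{1-\alpha}\Big)^v\,dt.$$

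Here $\alpha=|A|/N$, and $u$ and $v$ count the indices in $(j,i]$ whose blocks lie inside and outside $A$. Both counts are zero when $i\le j$. Since

$$\int_0^1t^u(1-t)^v\,dt=\Big[(u+v+1)\binom{u+v}u\Big]^{-1},$$

every $A$ with $0<|A|<N$ satisfies

$$\log W_i^{(j)}\ge J_A((j,i])-\Gamma_A-\log(N(l+1)). \tag{15}$$

As in [1], [3], transmission consists of rateless rounds. Let $\gamma=\eta\kappa/4$ and $\theta=nl(l+1)$. A round that starts after block $j<l$ belongs to *epoch* $\lfloor\log(l-j)\rfloor$. It carries the next

$$K=1+\lfloor\gamma V\rfloor$$

message bits, where $V$ is the number of bits carried by the earlier rounds of the same epoch. The round uses a fresh codebook of $2^K$ independent uniform sequences, drawn from the common randomness.

After each block $i>j$, the receiver forms one noise hypothesis per codeword. The hypothesis consists of the noise implied by the past decisions up to block $j$, followed by the output minus the codeword. The round ends as soon as some hypothesis and some metric satisfy

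$$W_i/W_j\ge\theta\,2^K. \tag{16}$$

The receiver decodes that codeword and reports the end of the round through the feedback bit. The bits of a round that is unfinished at time $l$ are not announced.

#### 3) Error probability

Consider the ideal run, in which only the transmitted codeword is tested. Its hypothesis is the true noise. Hence its rounds, and the number $B$ of delivered bits, depend on $\mathbf z$ alone.

In this run, the hypothesis of a wrong codeword is $z_1^j$ followed by independent uniform blocks. Each ratio $W_i/W_j$ therefore has mean one, and satisfies (16) with probability at most $2^{-K}/\theta$. A union bound over codewords, metrics and times gives $l(l+1)/\theta=1/n$. Thus, with probability at least $1-1/n$, the actual run coincides with the ideal run.

A finished round covering $(j,i]$ has $2^K\le N^{i-j}$, so $B\le n\log q$. With $R_U=B/n$ and $\epsilon_U=1/n$,

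$$nR_U^*\ge B-\log q-1. \tag{17}$$

#### 4) Rate

Within an epoch, $V=1$ after the first round, and each further round multiplies $V$ by at least $1+\gamma$. Since $V\le n\log q$ and $\log(1+\gamma)\ge\gamma$, the number of rounds is at most

$$(1+\log l)\big(2+\gamma^{-1}\log(n\log q)\big)=O(L^3/\eta).$$

For a round covering $(j,i]$, finished or not, condition (16) fails at time $i-1$. So, on the true noise, every metric satisfies

$$\log(W_i/W_j)\le K+\log(\theta N). \tag{18}$$

Let $\Omega$ be the number of rounds times $\log(\theta N)$, plus $\log(N(l+1))$. Then $\Omega=O(L^4/\eta)$. Let $K'$ be the number of bits in the unfinished round, or zero if there is none. Summing (18) for the first metric gives

$$B\ge\log W(\mathbf z)-K'-\Omega. \tag{19}$$

If $K'=0$ or $B\ge J_A(\mathbf z)$, the lemma follows from (17) and (19). Assume otherwise. Then $J_A(\mathbf z)>0$, so $0<|A|<N$. Put $\Lambda=\Gamma_A+\Omega$. By (15) and (18), if an interval $I$ is a union of rounds that carry $K(I)$ bits in total, then

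$$J_A(I)\le K(I)+\Lambda. \tag{20}$$

Split the transmission into three intervals. The last, $I_3$, is the unfinished round. The middle one, $I_2$, consists of the earlier rounds of the same epoch, which carry $V$ bits. The first, $I_1$, is the rest, and carries $B-V$ bits.

By the definition of an epoch, $|I_2|\le|I_3|$. Subadditivity, Lemma 7 and (20) give

$$\begin{aligned}J_A(\mathbf z)&\le(B-V+\Lambda)+(1-\kappa)(V+\Lambda)+2(1+\gamma V+\Lambda)\\&\le B-\kappa V/2+4\Lambda+2.\end{aligned}$$

Since $B<J_A(\mathbf z)$, it follows that $\kappa V<8\Lambda+4$. Hence

$$K'\le1+\eta\kappa V/4\le2\eta\Gamma_A+2\Omega+2.$$

Substituting in (19) and (17) proves the lemma. ∎

### B. Proof of Lemma 4

The inequality $T_M\le\bar T_M$ follows from (3). The main tool for the second claim is Finner's generalization of Hölder's inequality [12]. Suppose that nonnegative random variables $Y_y$ are functions of a finite family of independent variables, and that each variable of the family is an argument of at most $M$ of the $Y_y$. Then

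$$\mathbb E\prod_yY_y^{1/M}\le\prod_y(\mathbb EY_y)^{1/M}. \tag{21}$$

Fix distinct codewords and a value $t\in\mathcal T$. Put $a=tM$ and $b=(1-t)M/(M-1)$, so that $a+(M-1)b=M$. Let $\nu(z)$ be the number of occurrences of $z$ in $\mathbf z$. For $y\in G$, define

$$Y_{y,m}=a^{\nu(y-x_m)}\prod_{m'\ne m}b^{\nu(y-x_{m'})},\qquad Y_y=\sum_{m=1}^MY_{y,m}.$$

For any decoder,

$$\sum_y\nu(y-x_{D(y)})=Mls,\qquad\sum_y\sum_m\nu(y-x_m)=Ml.$$

Therefore every decoder whose success probability is $s=t$ satisfies

$$2^{l\,d(s\|1/M)}=a^{ls}b^{l(1-s)}=\prod_yY_{y,D(y)}^{1/M}\le\prod_yY_y^{1/M}. \tag{22}$$

The right side does not depend on the decoder.

Suppose first that the counts $\nu(z)$ are independent Poisson variables with mean $l/N$. As the codewords are distinct,

$$\mathbb EY_{y,m}=e^{(l/N)(a+(M-1)b-M)}=1,$$

so $\mathbb EY_y=M$. Each count is an argument of exactly $M$ of the $Y_y$. By (21), the right side of (22) has mean at most $M^{N/M}$.

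Conditioned on their sum being $l$, the Poisson counts are distributed as the counts of $\mathbf Z$. The conditioning event has probability $e^{-l}l^l/l!\ge1/(e\sqrt l)$. Summing over the choices of codewords and of $t$ gives

$$\mathbb E\,2^{\bar T_M(\mathbf Z)}\le N^M(lM+1)\,e\sqrt l\;M^{N/M}.\qquad∎$$

### C. Proof of Lemma 5

Fix a code of size $M$, and let $H$ be the subgroup generated by its codewords. It is a quotient of $\mathbb Z_q^M$, so $|H|$ divides $q^M$. Consequently $M$ does not divide $|H|$.

Adding a codeword preserves each coset of $H$. Therefore the sum of $f$ over a coset is $|H|/M$, which is not an integer. Every coset thus contains a point where $f$ takes a value in $\{1/M,\dots,(M-1)/M\}$. Such points form at least a fraction $q^{-M}$ of $G$.

For $t,u\in[0,1]$, let

$$g_t(u)=(tM)^u(1-t)^{1-u},\qquad\psi_t(u)=utM+(1-u)(1-t)-g_t(u).$$

By the inequality of arithmetic and geometric means, $\psi_t\ge0$. By (2), a uniform $Z\in G$ satisfies

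$$\mathbb E\,g_t(f(Z))=1-\frac{1-t}M-\mathbb E\,\psi_t(f(Z))\le1-\sigma,$$

where

$$\sigma=\min_{0\le t\le1}\Big[\frac{1-t}M+q^{-M}\min_{0<j<M}\psi_t(j/M)\Big].$$

The expression in brackets is continuous in $t$. It is positive for $t<1$, and also for $t=1$, since $\psi_1(j/M)=j$. Hence $\sigma>0$, and $\sigma$ depends only on $q$ and $M$.

By (3),

$$2^{l\varphi_M(s)}=\prod_ig_s(f(z_i))\le\sum_{t\in\mathcal T}\prod_ig_t(f(z_i)).$$

Under $\mathbf Z$, the right side has mean at most $(lM+1)(1-\sigma)^l\le(lM+1)2^{-\sigma l}$. Summing over the $N^MM^N$ codes proves the lemma. ∎

### D. Proof of Lemma 6

Let $x_1,x_2,x_3\in\mathbb Z_2^k$ be the distinct words of an optimal code, with success probability $s$. Assume that $\varphi_3(s)>0$, as otherwise there is nothing to prove.

Adding the word $x_1+x_2+x_3$ produces a coset of a subgroup $H$ of order four. Decode this enlarged code using a most frequent noise block, called the leader, in each coset of $H$. Its success probability $s'$ is the total $\hat P$-mass of the leaders.

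As $y$ ranges over $G$, the set $\{y-x_1,y-x_2,y-x_3\}$ ranges once over each three-element subset of each coset of $H$. Three of the four subsets of a coset contain its leader. Hence

$$3s\le\sum_y\max_{m\le3}\hat P(y-x_m)\le3s'+(1-s').$$

Put $a=3s$ and $b=(3s(1-s)^2)^{1/3}$. Since $\varphi_3(s)>0$, one has $a>1\ge1-s$. In the expression $\varphi_3(s)=s\log a+(1-s)\log(1-s)$, shift weight from the second logarithm to the first, until the first has weight $s'+(1-s')/3\ge s$. This gives

$$\varphi_3(s)\le s'\log a+(1-s')\log b.$$

By the inequality of arithmetic and geometric means, $3b\le s+2\sqrt3(1-s)$. Thus $a/4+3b/4\le s+\frac{\sqrt3}2(1-s)\le1$. Jensen's inequality now yields

$$\varphi_3(s)-d(s'\|1/4)\le s'\log\frac{a/4}{s'}+(1-s')\log\frac{3b/4}{1-s'}\le0.\qquad∎$$

### E. Proof of the corollaries

*Corollary 1.1.* The assumptions give $l/N\to\infty$ and $L=o(N^{1/4})$, so the first relation follows from Theorem 1.

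Every transversal of a subgroup of order $p$ is a tile. Hence $\operatorname{til}(G)\ge p^{N/p}=2^{c(q)N}$.

For the opposite bound, evaluate $S$ at the auxiliary length $l=\lceil N\max\{\lambda_0,\ln(2N)\}\rceil$, for which $L=O(k)$. If the set of blocks occurring in $\mathbf z$ is a tile $A$, then the translations of the tiling form an error-free code, and $2^{T(\mathbf z)}\ge(N/|A|)^l$. The set of blocks occurring in $\mathbf Z$ equals $A$ with probability at least

$$(|A|/N)^l\big(1-Ne^{-l/N}\big)\ge\tfrac12(|A|/N)^l.$$

These events are disjoint for different tiles, so $\operatorname{til}(G)\le2S$. By (12), $\log\operatorname{til}(G)=c(q)N+O(k)$. ∎

*Corollary 3.1.* The requirement is $k\Delta^*\le\delta\log N$. By the lower bound in (8), it fails whenever $l<N^{1-\delta}/(eq)$. By the upper bound, it holds at $l=\lceil(1+\varepsilon)eN^{1-\delta}\rceil$ for every fixed $\varepsilon>0$ and all large $k$. ∎
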